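# The Critical Condition Number of Smooth Optimization under Quadratic Growth

Claude

*Autonomous unpublished manuscript*

## Abstract

Smoothness and quadratic growth give linear convergence of gradient descent when the objective is also star-convex. We ask what the two conditions give on their own, and find a phase transition in the condition number $\kappa=L/\mu$. For functions with an $L$-Lipschitz gradient and a unique minimizer, it occurs at $\kappa=3$. Below this value, gradient descent contracts the distance to the minimizer by $2\frac{\kappa-1}{\kappa+1}$ per step, and in high dimension no deterministic first-order algorithm does better, even by a constant factor. At $\kappa=3$, the deterministic oracle complexity is linear in the dimension $d$, up to a logarithm. Above it, the deterministic and randomized complexities are both $\left(\frac{\kappa+5}{8}\right)^{d/2+o(d)}\log\frac1\varepsilon$. The same trichotomy holds for one-sided smoothness, with threshold $\kappa=2$.

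## 1 Introduction

The condition number usually measures how fast a first-order algorithm (FOA) converges. If $f$ is $L$-smooth and $\mu$-strongly convex, well-tuned gradient descent (GD) contracts the distance to the minimizer by $\frac{\kappa-1}{\kappa+1}$ per step, in every dimension.

Guille-Escuret, Goujaud, Girotti and Mitliagkas [1] tabulate such rates for 36 pairs of upper and lower conditions. One corner of their table pairs smoothness, $\mathrm{SC}^+(L)$, with quadratic growth, $\mathrm{QG}^-(\mu)$. That entry needs the extra assumption of star-convexity. They justify this with a family of piecewise quadratic functions that have a plateau on which GD stalls. Every member of the family has $\kappa>2$. This suggests a question: *for which condition numbers can the extra assumption be dropped, and what does dropping it cost?*

We answer this for any lower bound $-\ell$ on the curvature with $\ell\ge L$. There is a critical value $\kappa_c=2+L/\ell$. Below it, GD converges linearly and is exactly optimal (Section 4). At it, about $d$ oracle calls are necessary and sufficient. Above it, the cost is exponential in $d$, and we determine the base (Section 5).

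| Regime | Oracle calls for accuracy $\varepsilon$ | $\mathrm{SC}^+(L)$, with $\kappa_c=2$ | Lipschitz gradient, with $\kappa_c=3$ |
|---|---|---|---|
| $\kappa<\kappa_c$ | $\lceil\log\varepsilon/\log q\rceil$ | $q=\kappa-1$ | $q=2\frac{\kappa-1}{\kappa+1}$ |
| $\kappa=\kappa_c$ | between $\frac d2$ and $O(d\log\frac d\varepsilon)$ | $q=\Gamma=1$ | $q=\Gamma=1$ |
| $\kappa>\kappa_c$ | $\Gamma^{d+o(d)}\log\frac1\varepsilon$ | $\Gamma=\sqrt{\frac{\kappa+2}4}$ | $\Gamma=\sqrt{\frac{\kappa+5}8}$ |

*Table 1. Deterministic complexity in high dimension under $\mathrm{QG}^-(\mu)$, without any convexity of $f$.*

## 2 Related Work

Linear convergence under quadratic growth is known for convex and star-convex objectives [1, 8, 13]. The closest nonconvex result is due to Abbaszadehpeivasti, de Klerk and Zamani [2, Theorems 6 and 7]. They allow an arbitrary set of minimizers and prove that GD converges linearly when $\kappa<1+L/\ell$. For $\ell=L$ their rate on function values is $2-2/\kappa$. With a convex set of minimizers, as in [1], we extend the range to $\kappa<2+L/\ell$ and show that it is sharp. For $\ell=\infty$, our rate mirrors the argument given in [1] for $\mathrm{SC}^-\cap\mathrm{QG}^+$.

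Exact oracle complexities are known for smooth strongly convex functions [5] and under a restricted secant inequality with an upper error bound [7]. Our subcritical lower bound uses a resisting oracle [14], the shrinking-sphere geometry of [7], and a maximum of quadratics in the spirit of [5]. The additional difficulty is to preserve smoothness and global quadratic growth together, without convexity. We also use the smooth interpolation inequality [15] and the convex-envelope extension formula of [3].

Global search methods [4, 12] are analyzed by covering sublevel sets, and derivative-free methods for functions lying between two quadratics are studied in [9]. In our setting, a covering argument pays the volume ratio $\kappa^{d/2}$. We show that the true base is strictly smaller for every $\kappa$. The proof starts from the centerpoint normalization used for sphere separators in [11]. Hiding a random direction from the algorithm is a classical lower-bound device [14]. To our knowledge, the threshold and the three complexities in Table 1 are new.

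## 3 Setup and notation

Let $f\in C^1(\mathbb R^d)$ have a nonempty convex set of minimizers $X^*$ and minimum $f^*$. Following [1], we write:

- $f\in\mathrm{SC}^+(L)$ if $f(z)\le f(x)+\langle\nabla f(x),z-x\rangle+\frac L2\|z-x\|^2$ for all $x,z$;
- $f\in\mathrm{SC}^-(-\ell)$ if $f(z)\ge f(x)+\langle\nabla f(x),z-x\rangle-\frac \ell2\|z-x\|^2$ for all $x,z$;
- $f\in\mathrm{QG}^-(\mu)$ if $f(x)-f^*\ge\frac\mu2\,d(x,X^*)^2$ for all $x$.

For $0<\mu<L$ and $0<\ell\le\infty$, let
$$\mathcal F=\mathrm{SC}^+(L)\cap\mathrm{SC}^-(-\ell)\cap\mathrm{QG}^-(\mu).$$
The case $\ell=\infty$ is the pair considered in [1]. The case $\ell=L$ means that $\nabla f$ is $L$-Lipschitz. Set
$$\alpha=\frac{\mu}{L-\mu},\qquad \beta=\frac{L}{L+\ell},\qquad q=\frac1{\alpha+\beta},\qquad \Gamma=\frac12\sqrt{3+\frac{1-\beta}{\alpha}},\qquad \kappa_c=2+\frac L\ell .$$
The numbers $q-1$, $\Gamma-1$ and $\kappa-\kappa_c$ have the same sign.

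**Definition 3.1 (Oracle complexity).** An FOA adaptively queries points $x$, receives $(f(x),\nabla f(x))$, and outputs a point $\hat x$. It knows $\mu,L,\ell$ but not $f^*$. We write $N^{\rm det}(d,\varepsilon)$ for the least number of calls with which a deterministic FOA guarantees $\|\hat x-x^*\|\le\varepsilon$ for all $f\in\mathcal F$ with $X^*=\{x^*\}$ and $\|x^*\|\le1$. We define $N^{\rm rand}(d,\varepsilon)$ likewise for randomized FOA with success probability at least $\frac12$.

In the next two lemmas and in all proofs, we rescale $f$ so that $L=2$. Given a query $x$, put $c=x-\frac12\nabla f(x)$. A candidate minimizer $y$ and a candidate minimum $\varphi$ are tested by
$$A_x(y,\varphi)=f(x)-\varphi-\|x-y\|^2+\beta\|c-y\|^2,$$
$$B_x(y,\varphi)=\varphi-f(x)+\|x-c\|^2+\alpha\|c-y\|^2 .$$

**Lemma 3.2.** If $f\in\mathcal F$, then $A_x(y,f^*)\le0$ for every $y\in X^*$. Moreover, $B_x(y,f^*)\le0$ when $y$ is the projection of $c$ onto $X^*$.

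**Lemma 3.3.** If $x=y_1+\alpha(y_1-y_2)$, then, whatever the oracle returns,
$$A_x(y_1,\varphi_1)+B_x(y_2,\varphi_2)\ge\varphi_2-\varphi_1+\alpha\|y_1-y_2\|^2 .$$

Both lemmas are proved in Appendix A.

## 4 Gradient descent below the threshold

**Theorem 4.1.** Let $f\in\mathcal F$ and $x^+=x-\frac{1+q}{L}\nabla f(x)$. Then $d(x^+,X^*)\le q\,d(x,X^*)$.

*Proof.* See Appendix A.

For $\kappa<\kappa_c$, every stationary point is therefore a global minimizer, and $f(x_n)-f^*$ converges at the linear rate $q^2$. The next result shows that neither momentum nor function values can improve the distance guarantee.

**Theorem 4.2.** Let $\ell\ge L$, $\kappa<\kappa_c$ and $d\ge2N+1$. For every deterministic FOA making $N$ calls,
$$\sup\|\hat x-x^*\|\ge q^N,$$
where the supremum is over $f\in\mathcal F$ with a unique minimizer in the unit ball. GD started at the origin attains this bound.

*Proof.* See Appendix B.

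## 5 Oracle complexity at and above the threshold

### 5.1 The critical condition number

**Theorem 5.1.** Let $\ell\ge L$ and $\kappa=\kappa_c$. There is an absolute constant $C$ such that, for all $\varepsilon\in(0,\frac12]$,
$$d/2\le N^{\rm det}(d,\varepsilon)\le C\,d\log(d/\varepsilon).$$

*Proof.* See Appendix C.

At the threshold, one change of variables makes both tests affine, so a cutting-plane method applies.

### 5.2 The exponential regime

**Theorem 5.2.** Let $\kappa>\kappa_c$.

1. For all $d\ge3$, we have $N^{\rm rand}(d,\frac12)\ge\frac13\Gamma^{d-2}$.
2. For every $\theta\in(0,\Gamma-1)$ there is $d_0$ such that, for all $d\ge d_0$ and $\varepsilon\in(0,\frac12]$,
$$(\Gamma-\theta)^d\log\tfrac1\varepsilon\le N^{\rm rand}(d,\varepsilon)\le N^{\rm det}(d,\varepsilon)\le(\Gamma+\theta)^d\log\tfrac1\varepsilon .$$

The lower bounds are proved in Appendix D. For the upper bound, we keep a finite set of candidate minimizers. We then apply Lemma 3.3 to the means of two large subsets that are far apart relative to their spread.

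**Definition 5.3 (Splitting).** A pair $(T,p)$ with $p>0$ *splits* $\mathbb R^d$ if every nonempty finite $S\subset\mathbb R^d$ has subsets $S_1,S_2$, each of size at least $p|S|$, such that
$$\mathbb E\|Y_1-Y_2\|^2\ge T\sigma_1\sigma_2 .$$
Here the $Y_i$ are independent and uniform on $S_i$, and $\sigma_i^2=\mathbb E\|Y_i-\mathbb EY_i\|^2$. The subsets need not be disjoint.

**Proposition 5.4.** Let $\kappa>\kappa_c$ and $\theta\in(0,1]$. If $(4\Gamma^2-2+\theta,\,p)$ splits $\mathbb R^d$, then for $\varepsilon\le\frac12$ and an absolute constant $C$,
$$N^{\rm det}(d,\varepsilon)\le \frac{C\kappa^6d}{\theta^3p}\log\frac1\varepsilon .$$

**Proposition 5.5.** Let $d\ge3$ and $\rho>0$. The pair $(4\cosh^2\rho-2,\,p)$ splits $\mathbb R^d$ in each of the following cases:

1. $\rho\le\frac14$ and $p=e^{-8\rho^2d}/(d+2)$;
2. $p=c_0(\cosh\rho+\theta)^{-d}$, where $\theta>0$ is arbitrary and $c_0>0$ depends only on $\rho$ and $\theta$.

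These are proved in Appendices E and F. Taking $\cosh\rho$ slightly larger than $\Gamma$ gives the upper bound of Theorem 5.2. We also obtain the width of the transition.

**Corollary 5.6.** Fix $\ell/L$ and let $\kappa$ depend on $d$. Each of $N^{\rm det}(d,\frac12)$ and $N^{\rm rand}(d,\frac12)$ is polynomially bounded if and only if $\kappa\le\kappa_c+O\!\left(\frac{\log d}{d}\right)$.

*Proof.* We have $\Gamma^2=1+\frac{\kappa-\kappa_c}{4(\kappa_c-1)}$, so Theorem 5.2(1) gives necessity. For sufficiency, enlarge the class so that $\kappa=\kappa_c+K\frac{\log d}d$ with $K>0$. Choose $\rho$ with $4\cosh^2\rho=4\Gamma^2+\frac1d$, so that $\rho^2=O(\frac{\log d}d)$. Apply Proposition 5.5(1), and then Proposition 5.4 with $\theta=\frac1d$. ∎

## 6 Discussion

The plateau functions of [1] depend on two parameters $\epsilon,\eta>0$. They have $L=1$, $\ell=1/\epsilon$ and
$$\kappa=1+\frac{(1+\epsilon+\eta)^2}{1+\epsilon}.$$
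As the plateau width $\eta$ tends to $0$, this decreases to $2+\epsilon=\kappa_c$. By Theorem 4.1, that family is extremal. By Theorem 5.2, the parameters at which it stops GD force every algorithm to pay an exponential price in high dimension.

Convexity of $X^*$ matters. Let $f(x)=\frac14-\frac12x^2$ for $|x|\le\frac12$, and $f(x)=\frac12(|x|-1)^2$ otherwise. This function has $L=\ell=1$, $\kappa=2$, $X^*=\{\pm1\}$ and a stationary point at $0$. So for Lipschitz gradients, the threshold $2$ of [2] is sharp for arbitrary $X^*$, and convexity of $X^*$ moves it to $3$.

## 7 Conclusion

Without star-convexity, the condition number of a smooth function with quadratic growth determines whether minimizing it has a dimension-free, nearly linear or exponential cost.

Some questions remain. The upper bounds of Section 5 assume a unique minimizer and count only oracle calls. The lower bounds of Theorems 4.2 and 5.1 concern deterministic algorithms and $\ell\ge L$. We do not determine the optimal subcritical rate for $\ell<L$.

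## Appendix A. The two tests and gradient descent

A triple $(x,v,c)$ stands for the value $v$ and the gradient $2(x-c)$ at $x$. Its upper and lower paraboloids are
$$P(z)=v-\|x-c\|^2+\|z-c\|^2,\qquad p(z)=v+2\langle x-c,z-x\rangle-\tfrac\ell2\|z-x\|^2 .$$
Let $P'$ be the upper paraboloid of a second triple $(x',v',c')$. Since $1+\ell/2=1/\beta$ and $\kappa=1+1/\alpha$, completing squares gives
$$\min_z\,[P'(z)-p(z)]=P'(x)-v-\beta\|c-c'\|^2,\tag{1}$$
$$\min_z\,[P(z)-\|z-y\|^2/\kappa]=v-\|x-c\|^2-\alpha\|c-y\|^2.\tag{2}$$
The minimum in (2) is attained at $z=c+\alpha(c-y)$.

**Proof of Lemma 3.2.** Take $v=f(x)-f^*$. For $y\in X^*$, smoothness gives $f(z)-f^*\le\|z-y\|^2$. At $z=x$ this is the first claim for $\ell=\infty$. For finite $\ell$ it gives $p(z)\le\|z-y\|^2$, and we apply (1) with the second triple $(y,0,y)$.

If $y$ is the projection of $c$ onto the convex set $X^*$, it is also the projection of $z=c+\alpha(c-y)$. Hence $P(z)\ge f(z)-f^*\ge\|z-y\|^2/\kappa$, and (2) gives the second claim. ∎

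**Proof of Lemma 3.3.** The left side equals
$$\varphi_2-\varphi_1+\|x-c\|^2-\|x-y_1\|^2+\beta\|c-y_1\|^2+\alpha\|c-y_2\|^2 .$$
This is convex in $c$. By the choice of $x$, its gradient vanishes at $c=y_1$, where it equals the right side. ∎

**Proof of Theorem 4.1.** Let $G=x-c$, let $y_c$ be the projection of $c$ onto $X^*$, and put $w=c-y_c$. For $y\in X^*$ and $m=c-y$, adding the two inequalities of Lemma 3.2 gives
$$2\langle G,m\rangle\ge\alpha\|w\|^2-(1-\beta)\|m\|^2 .$$
The choice $y=y_c$ yields $2q\langle G,w\rangle\ge(1-q)\|w\|^2$.

Now let $y$ be the projection of $x$. Since $x-y=m+G$ and $x^+-y_c=w-qG$,
$$\begin{aligned}q^2\|x-y\|^2-\|x^+-y_c\|^2&=q^2\|m\|^2+2q^2\langle G,m\rangle-\|w\|^2+2q\langle G,w\rangle\\&\ge q^2\beta\|m\|^2+(q^2\alpha-q)\|w\|^2\\&=q^2\beta(\|m\|^2-\|w\|^2)\ge0 .\qquad∎\end{aligned}$$

## Appendix B. Proof of Theorem 4.2

We may assume $\ell<\infty$, since the classes increase with $\ell$ and $q$ is continuous as $\ell\to\infty$. Then $0<\beta\le\frac12<\alpha$. Put $\lambda=1+\alpha-\beta$ and $\nu=\beta q/\lambda$. From $(\alpha+\beta)q=1$ we get
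$$\begin{aligned}2\alpha-\lambda&=(1-q)/q>0,&\lambda(q+2\nu)&=1+q,\\ \lambda(1-\nu)&=\alpha(1+q)-\beta,&\lambda(1-2\nu)&=(\alpha-\beta)(1+q)\ge0.\end{aligned}\tag{3}$$

**The function.** Let $e_0,\dots,e_N$ be orthonormal, and set
$$t_k=q^k\sqrt{\frac{1-q}{1+q}},\qquad y=\sum_{k<N}(1+q)t_ke_k+q^Ne_N .$$
For $c\in\mathbb R^d$ and $k<N$, write $s_k=\langle c,e_k\rangle/t_k$. Let $c_{>k}$ be the projection of $c$ onto $\{e_0,\dots,e_k\}^\perp$. Then $\|y\|=1$ and $\|y_{>k}\|=q^{k+1}$.

Define $Q(c)=\alpha\|c-y\|^2$ and, for $k<N$,
$$R_k(c)=Q(c)+\lambda t_k^2(1-s_k)(s_k-1+2\nu)+2\alpha\langle c_{>k},y\rangle-\lambda\|c_{>k}\|^2 .$$
Let $D$ be the polyhedron
$$s_0\ge1,\qquad 0\le s_k\le1+q\quad(0\le k<N),\qquad qs_k\ge s_{k-1}-1\quad(1\le k<N).$$
With $W=\max(Q,R_0,\dots,R_{N-1})$, set
$$f(x)=\min_{c\in D}\ \big[\|x-c\|^2+W(c)\big].\tag{4}$$

**Membership in $\mathcal F$.** Each of $Q$ and $R_k$ becomes convex after adding $(1-\beta)\|c\|^2$. So the function $H$ equal to $\|\cdot\|^2+W$ on $D$ and to $+\infty$ elsewhere is $2\beta$-strongly convex. By conjugacy, $\|x\|^2-f(x)=H^*(2x)$ is convex, and its gradient is Lipschitz with constant $2/\beta=2+\ell$. Thus $f\in\mathrm{SC}^+(2)\cap\mathrm{SC}^-(-\ell)$. Moreover $\nabla f(x)=2(x-c)$, where $c$ is the minimizer in (4).

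Since $W\ge Q$, we have $f(x)\ge\|x-y\|^2/\kappa$. Also $y\in D$, and (3) gives
$$R_k(y)=-\lambda t_k^2q(q+2\nu)+(2\alpha-\lambda)q^{2k+2}=0 .$$
Hence $f(y)=0$, so $f\in\mathcal F$ with unique minimizer $y$.

**Each call reveals one direction.** The *$k$-truncated problem* is (4) with $W$ replaced by $W_k=\max_{i\le k}R_i$, keeping only the constraints that involve no index above $k$. After expanding $Q$, the term $\langle c_{>i},y\rangle$ in $R_i$ cancels. So this problem depends only on $x$ and $e_0,\dots,e_k$.

*Claim.* If $k<N$ and $x\perp e_k,\dots,e_N$, then the $k$-truncated problem has the same value and minimizer as (4).

Let $c$ minimize the truncated problem. For $i\le k$, the piece $\|x-c\|^2+R_i(c)$ is separable in the coordinates $\langle c,e_j\rangle$. For $j\ge k$ with $j>i$, it depends on that coordinate through $\beta\langle c,e_j\rangle^2$. For $i=j=k$, the third identity in (3) shows that it depends on it through $\beta t_k^2(s_k-1)^2$.

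Consequently $\langle c,e_j\rangle=0$ for $j>k$. Also $s_k\le1$, since otherwise lowering $s_k$ to $1$ would preserve feasibility and decrease every piece. Therefore $c\in D$, and for $k<j<N$,
$$R_j(c)-Q(c)=-\lambda t_j^2(1-2\nu)\le0 .$$

It remains to show $W_k(c)\ge Q(c)$. For $i\le k$,
$$R_i(c)-Q(c)=\lambda t_i^2(1-s_i)(s_i-1+2\nu)+\sum_{i<j\le k}t_j^2s_j\big(2\alpha(1+q)-\lambda s_j\big).$$
Every term of the sum is nonnegative, because $0\le s_j\le1+q$ and $\lambda<2\alpha$. Let $i\le k$ be the first index with $s_i\le1$. If $s_i\ge1-2\nu$, then $R_i(c)\ge Q(c)$.

Otherwise $i\ge1$ and $0<s_{i-1}-1\le qs_i$. Using $t_{i-1}=t_i/q$ and (3),
$$\begin{aligned}R_{i-1}(c)-Q(c)&\ge t_i^2s_i\big[-\lambda s_i-2\beta+2\alpha(1+q)-\lambda s_i\big]\\&=2\lambda t_i^2s_i(1-\nu-s_i)\ge0 .\end{aligned}$$
Thus $W(c)=W_k(c)$. The truncated problem is a relaxation of (4), so the claim follows.

**The resisting oracle.** On receiving the query $x_k$, for $0\le k<N$, choose a unit vector $e_k$ orthogonal to $x_0,\dots,x_k$ and $e_0,\dots,e_{k-1}$. Answer using the $k$-truncated problem.

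After the output $\hat x$, choose a unit vector $e_N$ orthogonal to all queries and all earlier $e_k$, with $\langle e_N,\hat x\rangle\le0$. This is possible when $d\ge2N+1$. By the claim, all answers agree with $f$. Finally,
$$\|\hat x-y\|\ge\langle y-\hat x,e_N\rangle\ge q^N.\qquad∎$$

## Appendix C. Proof of Theorem 5.1

**Lower bound.** The class contains those with larger $\mu$, whose rates $q$ come arbitrarily close to $1$. By Theorem 4.2, the worst-case error is at least $1$ whenever $2N+1\le d$.

**Upper bound.** We use Grünbaum's theorem [6]: a closed half-space containing the centroid of a convex body contains at least $1/e$ of its volume.

Encode a candidate by $z=(y,\tau)\in\mathbb R^{d+1}$, where $\tau=\varphi+\alpha\|y\|^2$. Since $\alpha+\beta=1$, both $A_x$ and $B_x$ are affine in $z$. Query the origin and subtract a constant so that $f(0)=0$. Then $f^*\in[-1,0]$, so the true candidate $z^*$ has $\|y\|\le1$ and $|\tau|\le1$.

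Start with $K=\{\|y\|\le2,\ |\tau|\le2\}$, and put $t=\frac{\alpha\varepsilon^2}{2(d+2)^2}$. Repeat the following steps, where $\bar z=(\bar y,\bar\tau)$ is the centroid of $K$.

1. If $\|y-\bar y\|\le\varepsilon$ throughout $K$, output $\bar y$. Otherwise pick $z'\in K$ violating this inequality.
2. Label the points $\bar z$ and $\bar z+\frac{z'-\bar z}{d+2}$ as $z_1,z_2$, so that $\varphi_1\le\varphi_2$.
3. Query $x=y_1+\alpha(y_1-y_2)$, and replace $K$ by $K\cap\{A_x\le t,\ B_x\le t\}$.

By Lemma 3.3, $A_x(z_1)+B_x(z_2)>2t$, so one of the two points lies in a discarded half-space. The point $\bar z+\frac{z'-\bar z}{d+2}$ is the centroid of $z'+\frac{d+1}{d+2}(K-z')\subset K$, which has at least $1/e$ of the volume of $K$. Each call therefore removes at least a fraction $e^{-2}$ of the volume.

We have $\|x\|\le6$, and Lemma 3.2 gives $\|x-c\|\le\|x-x^*\|\le7$. So the tests have gradients in $z$ bounded by an absolute constant $C'\ge1$. They are nonpositive at $z^*$, so $K$ always contains the ball of radius $t/C'$ around $z^*$. Since $\alpha\ge\frac12$, comparing volumes shows that the algorithm stops within $O(d\log(d/\varepsilon))$ calls. Its output is correct because $z^*\in K$. ∎

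## Appendix D. Lower bounds in Theorem 5.2

Fix $s>0$ with $1-s^2>\Gamma^{-2}$. By continuity, choose $\kappa'<\kappa$ and a finite $\ell'\le\ell$ whose base $\Gamma'$ still satisfies $1-s^2>\Gamma'^{-2}$. In this appendix, $\alpha$, $\beta$, the tests and the paraboloids refer to $(\kappa',\ell')$.

We use the following standard fact here and in Appendix F.

**Fact D.1.** Project a uniform unit vector of $\mathbb R^n$, $n\ge3$, onto a fixed plane. The polar angle is uniform and independent of the radius. The radius is at least $r\in[0,1]$ with probability $(1-r^2)^{(n-2)/2}$.

**Lemma D.2.** There are constants $a,b>0$, $M\ge2$ and $0<r<\sqrt{1-s^2}$, independent of $d$, with the following property. For each unit vector $u$ there is $g_u\in\mathrm{SC}^+(2)\cap\mathrm{SC}^-(-\ell')$ such that:

1. $g_u(x)\ge\|x-u\|^2/\kappa'$ for all $x$;
2. $g_u(x)=a\|x-u\|^2$ when $\|x-u\|\le r$;
3. $g_u$ has the value and gradient of $\phi(x)=a\|x\|^2+b$ on
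$$E=\{x:|\langle x,u\rangle|\le s\|x\|\}\cup\{x:\|x\|\ge M\}.$$

*Proof.* Put
$$\tau=\frac1{1+2\alpha},\quad a=1-\tau=\frac2{\kappa'+1},\quad s_*^2=1-\Gamma'^{-2}=\frac{1-\beta-\alpha}{1-\beta+3\alpha},\quad b=\alpha(1+s_*^2),\quad M=\frac3\tau .$$
The triple of $\phi$ at $x$ is $(x,\phi(x),\tau x)$. Write $\langle x,u\rangle=\sigma\|x\|$, with $\sigma=0$ if $x=0$. Expanding the tests for this triple gives
$$\begin{aligned}-A_x(u,0)&=(1+2\alpha-\beta)\big[(\tau\|x\|-\sigma)^2+s_*^2-\sigma^2\big],\\-B_x(u,0)&=\alpha\big[(\tau\|x\|+\sigma)^2+s_*^2-\sigma^2\big].\end{aligned}$$
Since $s<s_*$, both are at least $c_0(1+\|x\|^2)$ on $E$, with $c_0>0$ independent of $d$.

Prescribe the triples of $\phi$ on $E$, and the triples $(u+h,\,a\|h\|^2,\,u+\tau h)$ for $\|h\|\le r$. We claim that every prescribed lower paraboloid lies below every prescribed upper one. Within each family, the quadratic that generates the family lies between them.

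Consider a mixed pair with $h=0$. The paraboloids at $u$ are $\|z-u\|^2$ and $-\frac{\ell'}2\|z-u\|^2$. By (1) and (2), the two minimal gaps are at least $-A_x(u,0)$ and $-B_x(u,0)$. By (1), passing to $\|h\|\le r\le1$ changes each gap by at most $Cr(1+\|x\|)$, with $C$ independent of $d$. The claim therefore holds for small $r$.

Let $U$ be the infimum of the prescribed upper paraboloids, and put $V=U+\frac{\ell'}2\|\cdot\|^2$. Following [3], set
$$g_u=\operatorname{conv}V-\tfrac{\ell'}2\|\cdot\|^2,$$
where $\operatorname{conv}$ denotes the convex envelope. We have
$$V(z+h)+V(z-h)-2V(z)\le(2+\ell')\|h\|^2 .$$
The envelope inherits this inequality, by translating all points of a convex combination by $\pm h$. So $g_u+\frac{\ell'}2\|\cdot\|^2$ is convex and $g_u-\|\cdot\|^2$ is concave. Hence $g_u$ is $C^1$ and has the required curvature bounds.

For each prescribed triple, $p+\frac{\ell'}2\|\cdot\|^2$ is an affine minorant of $V$. Thus $p\le g_u\le P$, which gives properties 2 and 3.

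Every prescribed $P$ lies above $\|\cdot-u\|^2/\kappa'$. This follows from (2) for the first family and from $a>1/\kappa'$ for the second. Hence $\|\cdot-u\|^2/\kappa'+\frac{\ell'}2\|\cdot\|^2$ is a convex minorant of $V$, which gives property 1. ∎

**One scale.** Put $\pi_s=(1-s^2)^{(d-2)/2}$. Draw $u$ uniformly and fix the seed of the algorithm. Consider its $N$ queries and its output $\hat x$ when it is run on $\phi$.

By Fact D.1, the run on $g_u$ differs from this one with probability at most $N\pi_s$. The event $\|\hat x-u\|\le\frac12$ requires an angle of at most $\pi/6$ between $\hat x$ and $u$, so it has probability at most $\frac16$. Averaging over the seed, success probability $\frac12$ forces $N\ge1/(3\pi_s)$. Letting $1-s^2\to\Gamma^{-2}$ proves part 1.

**Many scales.** Enlarge $M$ so that $\kappa'(1+2/M)^2\le\kappa$; Lemma D.2 remains true. Set $\eta=r/(2M)$ and $R_k=\eta^k/2$. Let $n$ be the largest integer with $R_n\ge\varepsilon$. If $n=0$, part 1 suffices. Otherwise $n\ge c_1\log\frac1\varepsilon$, with $c_1>0$ independent of $d$ and $\varepsilon$.

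Draw independent uniform unit vectors $u_0,\dots,u_{n-1}$. Put $z_0=0$, $z_{k+1}=z_k+R_ku_k$, and
$$f(x)=a\|x\|^2+\sum_{k<n}R_k^2\,(g_{u_k}-\phi)\Big(\frac{x-z_k}{R_k}\Big).$$
The $k$-th summand vanishes outside $\mathcal B_k=\{\|x-z_k\|\le MR_k\}$. Let $\mathcal U_0=\mathbb R^d$ and $\mathcal U_{k+1}=\{\|x-z_{k+1}\|<rR_k\}$. With $\mathcal B_n=\emptyset$, we have $\mathcal B_{k+1}\subset\mathcal U_{k+1}\subset\mathcal B_k$.

The open sets $\mathcal U_k\setminus\mathcal B_{k+1}$, for $k<n$, cover $\mathbb R^d$. On the $k$-th one, property 2 makes the sum telescope:
$$f(x)=R_k^2\,g_{u_k}\Big(\frac{x-z_k}{R_k}\Big)-b\sum_{j\le k}R_j^2 .$$
So $f$ satisfies the curvature bounds locally, and hence globally. On the same set, $f(x)-f(z_n)\ge\|x-z_{k+1}\|^2/\kappa'$. If $k<n-1$, we also have $\|z_n-z_{k+1}\|\le2R_{k+1}\le\frac2M\|x-z_{k+1}\|$. Thus $f\in\mathcal F$, with unique minimizer $z_n$ and $\|z_n\|\le1$.

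Say that $x$ *exposes* level $k$ if $|\langle x-z_k,u_k\rangle|>s\|x-z_k\|$. Every point of $\mathcal U_{k+1}$ does so, because $r<\sqrt{1-s^2}$. If $x$ does not expose level $k$, the oracle's answer at $x$ therefore depends only on $u_0,\dots,u_{k-1}$. A successful output lies in $\mathcal U_n$, so it exposes every level.

Fix the seed and keep a counter $k$, initially $0$. Process the queries in order, followed by the output. For each point, increase $k$ as long as $k<n$ and the point exposes level $k$. If the counter stops at $k<n$, charge the point to level $k$.

Given $u_0,\dots,u_{k-1}$, the points tested at level $k$ follow a fixed sequence until one of them exposes it. Let $m=\lfloor1/(8\pi_s)\rfloor$. By a union bound, level $k$ is passed with fewer than $m$ charges with probability at most $\frac18$. By Markov's inequality, this happens at $n/2$ or more levels with probability at most $\frac14$.

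Success probability $\frac12$ therefore forces $N\ge mn/2$. Choosing $s$ with $(1-s^2)^{-1/2}>\Gamma-\theta$ and taking $d$ large proves the lower bound in part 2. ∎

## Appendix E. Proof of Proposition 5.4

It suffices to reach accuracy $\frac12$. We can then repeat the procedure on $z\mapsto4f(\hat x+z/2)$, which belongs to the same class. Note that $\alpha<1$. Put
$$r=\frac1{6\sqrt\kappa},\qquad t=\frac{\alpha\theta r^2}4,\qquad\delta=\frac t{25}.$$

**The algorithm.** Query the origin, so that $f^*\in[f(0)-1,f(0)]$. Take a grid of spacing at most $\delta$ in this interval, with $O(1/\delta)$ points.

For each grid value $\varphi$, initialize $S$ as a $\delta$-net of the unit ball, contained in the ball, with $|S|\le(3/\delta)^d$. While $S\ne\emptyset$, take $S_1,S_2$ from Definition 5.3, labelled so that $\sigma_1\le\sigma_2$. Let $m_1,m_2$ be their means.

- If $\sigma_1<r$, query $m_1$ and delete all $y\in S$ with $\|y-m_1\|\le2r$.
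- Otherwise query $x=m_1+\alpha(m_1-m_2)$, and delete all $y\in S$ with $A_x(y,\varphi)>t$ or $B_x(y,\varphi)>t$.

At the end, output the queried point with the smallest value.

**Number of calls.** A step of the first kind deletes at least $\frac34$ of $S_1$, by Markov's inequality.

In a step of the second kind, $\|x\|\le3$ and $\|x-c\|\le\|x-x^*\|\le4$. So both tests are $24$-Lipschitz in $y$ on the unit ball. Since $4\Gamma^2-2=1+(1-\beta)/\alpha$, Lemma 3.3 gives
$$\begin{aligned}\mathbb EA_x(Y_1,\varphi)+\mathbb EB_x(Y_2,\varphi)&\ge\alpha\|m_1-m_2\|^2-(1-\beta)\sigma_1^2+\alpha\sigma_2^2\\&=\alpha\big(\mathbb E\|Y_1-Y_2\|^2-(4\Gamma^2-2)\sigma_1^2\big)\\&\ge\alpha\theta\sigma_1^2\ge4t .\end{aligned}$$
One of the two expectations is at least $2t$. The corresponding test varies by at most $48$ on the unit ball, so it exceeds $t$ on at least a fraction $t/48$ of its subset.

Every step thus deletes at least a fraction $pt/48$ of $S$. Since $t\ge\theta/(144\kappa^2)$, the total number of calls is
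$$O\Big(\frac{d\log(3/\delta)}{\delta\,p\,t}\Big)=O\Big(\frac{\kappa^6d}{\theta^3p}\Big).$$

**Correctness.** Choose a grid value with $|\varphi-f^*|\le\delta$ and a net point with $\|y-x^*\|\le\delta$. By Lemma 3.2 and the Lipschitz bound, both tests at $(y,\varphi)$ are at most $25\delta=t$ in every step of the second kind. So $y$ is deleted in a step of the first kind, whose query is within $3r$ of $x^*$. Consequently
$$\|\hat x-x^*\|^2\le\kappa\,(f(\hat x)-f^*)\le9\kappa r^2=\tfrac14 .\qquad∎$$

## Appendix F. Proof of Proposition 5.5

All values of $p$ obtained below are at most $1/(d+2)$. If $|S|\le d+2$, singletons therefore suffice. Assume $|S|>d+2$.

**Step 1: lifting.** Equip $\mathbb R^{d+1}\times\mathbb R$ with the Lorentz form $[(v,t),(v',t')]=\langle v,v'\rangle-tt'$. A vector is *future timelike* if it has negative square and positive last coordinate. Lift $y\in\mathbb R^d$ to
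$$\tilde y=\Big(y,\ \frac{\|y\|^2-1}2,\ \frac{\|y\|^2+1}2\Big),\qquad\text{so that}\quad[\tilde y,\tilde y']=-\tfrac12\|y-y'\|^2 .$$
For a vector $n$ with $[n,n]=1$, let $S(n)=\{y\in S:[n,\tilde y]\ge0\}$.

For $\rho>0$, a *$\rho$-pair* consists of two such vectors $n_\pm$ with $[n_+,n_-]=-\cosh2\rho$ and $n_++n_-$ future timelike. Its *mass* is $\min_\pm|S(n_\pm)|/|S|$. Every $\rho$-pair can be written
$$n_\pm=\sinh\rho\;e_0\pm\cosh\rho\;e_1,$$
where $e_0$ is future timelike, $[e_0,e_0]=-1$, $[e_1,e_1]=1$ and $[e_0,e_1]=0$. The space $\mathcal W=\{e_0,e_1\}^\perp$ is Euclidean of dimension $d$.

We show that the sets $S(n_\pm)$, when nonempty, satisfy the inequality of Definition 5.3 with $T=2\cosh2\rho=4\cosh^2\rho-2$. Let $M_\pm$ be the mean of $\tilde y$ over $S(n_\pm)$. Then
$$-[M_\pm,M_\pm]=\sigma_\pm^2,\qquad-2[M_+,M_-]=\mathbb E\|Y_+-Y_-\|^2 .$$
We may assume $\sigma_\pm>0$. Since $[n_\pm,M_\pm]\ge0$, we can write
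$$M_\pm=r_\pm(\cosh\rho_\pm\,e_0\pm\sinh\rho_\pm\,e_1)+w_\pm,$$
with $\rho_\pm\ge\rho$, $w_\pm\in\mathcal W$ and $r_\pm=\sqrt{\sigma_\pm^2+\|w_\pm\|^2}$. By Cauchy–Schwarz,
$$-[M_+,M_-]\ge r_+r_-\cosh2\rho-\|w_+\|\|w_-\|\ge\sigma_+\sigma_-\cosh2\rho .$$
It therefore suffices to find a pair of large mass with parameter at least $\rho$.

**Step 2: a first pair.** Dividing each $\tilde y$ by its last coordinate maps $S$ injectively to the unit sphere of $\mathbb R^{d+1}$. By the centerpoint theorem [10], there is $z\in\mathbb R^{d+1}$ such that every closed half-space containing $z$ contains at least $|S|/(d+2)$ of these points. This number exceeds $1$, so $\|z\|<1$.

Put $e=(z,1)/\sqrt{1-\|z\|^2}$. For every unit $\xi\in e^\perp$, the condition defining $S(-\xi)$ is a half-space through $z$. Hence $|S(-\xi)|\ge|S|/(d+2)$.

Each $\tilde y$ is a positive multiple of $e+v_y$, where $v_y$ is a unit vector in $e^\perp$. For uniform $\xi$ and $\rho\le\frac14$, Fact D.1 gives
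$$\Pr\big(\langle\xi,v_y\rangle\ge\tanh2\rho\big)\ge\tfrac14(1-2\tanh^22\rho)^{(d-1)/2}\ge\tfrac14e^{-8\rho^2d}.$$
Choose $\xi$ for which at least this fraction of $S$ satisfies the inequality. Then $n_+=\sinh2\rho\;e+\cosh2\rho\;\xi$ and $n_-=-\xi$ form a $\rho$-pair of mass at least $e^{-8\rho^2d}/(d+2)$. This proves part 1.

**Step 3: tilting a pair.** Given a $\rho$-pair, put $m_\pm=\cosh\rho\;e_0\pm\sinh\rho\;e_1$. For $y\in S(n_\pm)$, write $\tilde y=a\,m_\pm+b\,n_\pm+w$ with $w\in\mathcal W$. Then $b\ge0$ and
$$a=\sqrt{b^2+\|w\|^2}\le b+\|w\| .$$
Let $\omega_\pm(y)=w/\|w\|$, choosing any unit vector of $\mathcal W$ if $w=0$.

For unit vectors $\xi_\pm\in\mathcal W$, $h\in(0,1)$ and $0<\gamma\le1/h$, define
$$n'_\pm=\frac{n_\pm+\gamma(\xi_\pm+h\,m_\pm)}{\sqrt{1+\gamma^2(1-h^2)}} .$$
These vectors have square $1$. If $y\in S(n_\pm)$ and $\langle\xi_\pm,\omega_\pm(y)\rangle\ge h$, then $y\in S(n'_\pm)$, because
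$$b+\gamma(\langle\xi_\pm,w\rangle-ha)\ge b(1-\gamma h)\ge0 .$$

The new parameter $\rho'$ is determined by either of the identities
$$4\cosh^2\rho'=[n'_+-n'_-,n'_+-n'_-],\qquad4\sinh^2\rho'=-[n'_++n'_-,n'_++n'_-].$$
We use two choices of $\gamma$:
$$\xi_\pm\text{ arbitrary},\quad\gamma=\frac{h\tanh\rho}{1-h^2}:\qquad\cosh^2\rho'\ge\frac{(\cosh\rho+\gamma h\sinh\rho)^2}{1+\gamma^2(1-h^2)}=\cosh^2\rho+\frac{h^2\sinh^2\rho}{1-h^2};\tag{5}$$
$$\xi_-=-\xi_+,\quad\gamma=\frac{h\coth\rho}{1-h^2}:\qquad\cosh^2\rho'=1+\frac{(\sinh\rho+\gamma h\cosh\rho)^2}{1+\gamma^2(1-h^2)}=\frac{\cosh^2\rho}{1-h^2}.\tag{6}$$
In both cases $n'_++n'_-$ has negative square and a positive $e_0$-component. So $n'_\pm$ form a $\rho'$-pair.

**Step 4: the cost of one tilt.** Fix $\rho_0\in(0,\frac14]$ and $\zeta>0$. Choose $\eta\in(0,\frac18]$ with $\frac2{1-4\eta}<2+\zeta$. Then choose $s\in(0,\eta\tanh\rho_0]$ so small that
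$$1-\frac{2s^2}{1-4\eta}\ge(1-s^2)^{2+\zeta}.$$
We claim that any $\rho$-pair with $\rho\ge\rho_0$ and mass $p>0$ yields a $\rho'$-pair with
$$\cosh^2\rho'\ge\frac{\cosh^2\rho}{1-s^2}\qquad\text{and mass at least}\qquad\frac{\eta}{2\pi}(1-s^2)^{(1+\zeta)d/2}\,p.\tag{7}$$
Let $\omega_\pm$ be the directions of independent uniform points of $S(n_\pm)$. In both cases below, the choices of $\eta$ and $s$ ensure $\gamma h\le1$.

*Case 1: $\Pr(\langle\omega_+,\omega_-\rangle>\eta)\ge\frac12$.* By averaging, there are unit vectors $\xi_\pm$ with $\Pr(\langle\xi_\pm,\omega_\pm\rangle>\eta)\ge\frac12$. Apply (5) with $h=\eta$. The new mass is at least $p/2$, and $\eta\tanh\rho\ge s$ gives (7).

*Case 2: $\Pr(\langle\omega_+,\omega_-\rangle\le\eta)\ge\frac12$.* For a unit vector $\xi\in\mathcal W$, let $F_\pm(\xi)=\Pr(\langle\xi,\pm\omega_\pm\rangle\ge s)$. For uniform $\xi$, Fact D.1 gives
$$\mathbb E(F_++F_-)\le(1-s^2)^{(d-2)/2}.$$

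When $\langle\omega_+,\omega_-\rangle\le\eta$, the angle between $\omega_+$ and $-\omega_-$ is at most $\frac\pi2+2\eta$. Project $\xi$ onto a plane containing both. With probability $\eta/\pi$, the projection is within angle $\eta$ of their bisector, and hence within $\frac\pi4+2\eta$ of each. Since $\cos^2(\frac\pi4+2\eta)\ge\frac{1-4\eta}2$, Fact D.1 gives
$$\mathbb E(F_+F_-)\ge\frac\eta{2\pi}\Big(1-\frac{2s^2}{1-4\eta}\Big)^{(d-2)/2}.$$

Now $F_+F_-\le\min(F_+,F_-)\,(F_++F_-)$. So some $\xi$ satisfies
$$\min(F_+,F_-)\ge\frac\eta{2\pi}(1-s^2)^{(1+\zeta)d/2}.$$
Applying (6) with $\xi_\pm=\pm\xi$ and $h=s$ proves (7).

**Step 5: iteration.** Let $\rho$ now be the target value. Start with the $\rho_0$-pair of Step 2 and apply (7) $k$ times, where $k$ is the least integer with $(1-s^2)^{-k/2}\ge\cosh\rho$. This $k$ does not depend on $d$. The resulting pair has parameter at least $\rho$ and mass at least
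$$\Big(\frac\eta{2\pi}\Big)^k\,\frac{e^{-8\rho_0^2d}}{d+2}\,\Big(\frac{\sqrt{1-s^2}}{\cosh\rho}\Big)^{(1+\zeta)d}.$$
For sufficiently small $\rho_0$, $\zeta$ and $s$, this is at least $c_0(\cosh\rho+\theta)^{-d}$ for all $d\ge3$, with $c_0>0$ depending only on $\rho$ and $\theta$. This proves part 2. ∎
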